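# The X-Ray Blind Spot: The Sharp Stability Exponent for Planar Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every chord of a planar convex body in $m$ fixed directions is measured to within $\varepsilon$. For $m\ge100$ and almost every choice of directions, we show that the largest area by which two bodies consistent with the data can differ is
$$\varepsilon^{\frac{2m-6}{2m-3}+o(1)}.$$
The bodies need only lie between two fixed discs, and no smoothness is assumed. The inverse problem thus becomes nearly Lipschitz as $m$ grows. It never becomes Lipschitz: no choice of $m$ directions has an exponent above $(2m-2)/(2m-1)$. For generic directions, all of the polynomial loss comes from bodies close to ellipses. The main step is a density theorem for paths of chords, uniform over convex curves near an ellipse.

## 1 Introduction

**Widths and X-rays.** Wang [12] models aggregate benchmark scores as widths of a convex body, and item-level results as X-rays. That paper asks how stably finitely many X-rays determine the body, a question it attributes to Problem 1.5 of Gardner [4]. It argues that X-rays and widths leave the same blind spot, of order $m^{-2}$ in the plane. For exact data this cannot hold, since four suitable X-rays determine every planar convex body [6]. The real question is how fast the blind spot of a fixed set of directions closes as the measurement error decreases. We find the exponent and its dependence on $m$ (Theorem 1).

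**Count, locate, propagate.** We first *count* how closely an affine image of the directions can approach those of a regular polygon (Propositions 2 and 3). We then *locate* every source of polynomial instability near an ellipse (Proposition 4). Finally we *propagate* a discrepancy between two bodies along chords until it oscillates faster than convexity allows (Theorem 5).

**Earlier work, in brief.** Volčič [11] proved that reconstruction is continuous, without a rate. The estimates of [9, 3] retain a term of order $m^{-2}$ at zero error. We know of no earlier determination of the optimal exponent, and of no planar estimate whose exponent tends to $1$. Section 7 gives further credits.

## 2 Setup

**The X-ray model.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\|\cdot\|$ denote distance to $0$ in $\mathbb T$, and put $n(\theta)=(\cos\theta,\sin\theta)$. A *design* is a tuple $U=(\varphi_1,\dots,\varphi_m)$ of angles that are distinct modulo $\pi$. The $i$-th X-ray of $K$ is
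$$X_iK(s)=\operatorname{length}\{x\in K:\langle x,n(\varphi_i)\rangle=s\}.$$
Fix $R>1$. Let $B$ be the unit disc and $\mathcal K_R$ the class of convex bodies with $R^{-1}B\subset K\subset RB$. Writing $|\cdot|$ for area, the *blind spot* is
$$\Omega_U(\varepsilon)=\sup\Big\{|K\triangle L|:\ K,L\in\mathcal K_R,\ \max_i\|X_iK-X_iL\|_\infty\le\varepsilon\Big\}.$$

**Affine changes.** The substitution $x=Ax'+x_0$ replaces $\varphi_i$ by the argument $\varphi_i^A$ of $A^\top n(\varphi_i)$. Put $a_i=2\varphi_i$ and $a_i^A=2\varphi_i^A$ in $\mathbb T$. For $\det A>0$, the maps $a\mapsto a^A$ are the Möbius transformations of the circle. Up to scalars and orthogonal maps, $A$ has two *shape parameters*. Its condition number is $H(A)$.

**Distance from the ellipses.** Let $\rho_K$ be the radial function of $K$. Define $\beta(K)$ as the minimum of $\|\rho_{K'}-1\|_\infty$ over affine images $K'$ of $K$. A minimiser is in *normal position*. John's theorem gives $\beta(K)\le1/3$. Hence, on $\mathcal K_R$, passing to normal position changes lengths, areas and X-ray errors by bounded factors.

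**Notation.** Constants $c,C>0$, and those implicit in $\lesssim$ and $O(\cdot)$, may depend on $U$, $R$ and fixed exponents. They never depend on the bodies.

## 3 Stability Exponent

**Theorem 1 (Sharp stability of X-ray reconstruction).** Let $R>1$.

(a) **Generic designs.** For $m\ge100$ and almost every $U$,
$$\Omega_U(\varepsilon)=\varepsilon^{\alpha_m+o(1)}\quad(\varepsilon\to0),\qquad \alpha_m=\frac{2m-6}{2m-3}.$$
The lower bound holds already for $C^\infty$ bodies with curvature in $[\frac12,2]$.

(b) **All designs.** For $m\ge2$, every $U$ and all small $\varepsilon$, we have $\Omega_U(\varepsilon)\ge c\,\varepsilon^{(2m-2)/(2m-1)}$.

(c) **Away from ellipses.** Let $U$ be as in (a) and fix $\beta_0>0$. If $K,L\in\mathcal K_R$ have X-rays within $\varepsilon\in(0,\frac12]$ and $\beta(K)\ge\beta_0$, then $|K\triangle L|\le C_{\beta_0}\,\varepsilon\log^C(1/\varepsilon)$.

*Proof in Appendix E.*

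**Where the exponent comes from.** The bodies with radial functions $1\pm ck^{-2}\sin k\theta$ are convex and differ by an area of order $k^{-2}$. Their $i$-th X-rays agree if $ka_i=0$ in $\mathbb T$. By choosing $k$ and the two shape parameters, an adversary can make every $\|ka_i^A\|$ about $k^{-3/(m-3)}$. This suggests $\varepsilon\approx k^{-2-3/(m-3)}$, which is the exponent $\alpha_m$. The main difficulty is to show that no other convex curve does better.

## 4 Generic Directions

**Proposition 2 (Non-resonance).** Let $m\ge100$ and $3/(m-3)<\omega\le1/30$. Almost every $U$ has the following properties.

(a) For each $H$ there is $c>0$ such that $\max_i\|k(a_i^A-a_1^A)\|\ge ck^{-\omega}$ for all integers $k\ge1$ and all $A$ with $H(A)\le H$.

(b) For all $A$, all integers $k\ge2$, all $p,q\in\mathbb C$ and all sets $S$ of at least $m-10$ indices,
$$\max_{j\in S}\Big|\operatorname{Im}\big(pe^{\mathrm i(k+1)\varphi_j^A}+qe^{\mathrm i(k-1)\varphi_j^A}\big)\Big|\ge cH(A)^{-C}k^{-1/8}(|p|+|q|).$$

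(c) For each $H$ there is $d>0$ such that every $A$ with $H(A)\le H$ admits a set of at least $m-10$ *free* indices with the following property. If $q\in\{-2,\dots,2\}^m$ has sum zero and at most five nonzero entries, one of them at a free index, then $\|q\cdot a^A\|\ge10d$.

**Proposition 3 (Resonance).** Let $m\ge100$, $0<\omega<3/(m-3)$ and $H>1$. For almost every $U$ and every sufficiently large power of two $N$, there are an integer $k\in[N,2N]$ and a map $A$ with $H(A)\le H$ such that $\max_i\|ka_i^A\|\le N^{-\omega}$.

*Proofs in Appendices A and B.* In the next two sections, $U$ and $\omega$ are as in Proposition 2.

## 5 Reduction to Ellipses

**Proposition 4 (Instability forces an ellipse).** If $K,L\in\mathcal K_R$ have X-rays within $\varepsilon$ and $v=|K\triangle L|\in(0,\frac12]$, then
$$\beta(K)\le C\log^C(1/v)\,\big(\varepsilon/v+v^{1/2}\big)^{1/6}.$$

*Proof in Appendix C.* At the critical exponent this gives only $\beta(K)\le v^{c/m}$, while the oscillations of interest have wavelength $v^{1/2}$. So we cannot simply replace $K$ by an ellipse. The next theorem bridges these scales.

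## 6 Dense Chord Paths

Put $K$ in normal position, write $\beta=\beta(K)$, and let $\varphi_i,a_i$ now denote the transformed angles. Take $d$ from Proposition 2(c), and label boundary points by polar angle.

Let $\sigma_i$ exchange the ends of each chord perpendicular to $n(\varphi_i)$. For the disc, this map is $r_i(\theta)=a_i-\theta$. A *word* $w=i_1\cdots i_p$ defines compositions $\sigma_w$ and $r_w$, with $i_1$ applied first. Put $\theta_0=\theta$ and $\theta_k=r_{i_k}\theta_{k-1}$. The *margin* of $w$ at $\theta$ is $\min_k\|2\theta_{k-1}-a_{i_k}\|$. It measures how far the path stays from tangent chords.

**Theorem 5 (Uniform density).** For every $\Lambda\ge1$ there are $C,h_0>0$ with the following property. Suppose $\beta\le h_0$ and $\beta^\Lambda\le h\le h_0$, with $h>0$. Then for all $\theta,\theta'\in\mathbb T$ there is a word $w$ of even length, with margin at least $d/2$ at $\theta$, such that
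$$\|\sigma_w\theta-\theta'\|\le Ch,\qquad \operatorname{length}(w)\le\max(h,\beta^{7/5})^{-\omega}\log^C(1/h).$$

*Proof sketch.* On an ellipse, a hexagon of chords with opposite sides parallel closes up. On a general curve, let $\Delta$ be the largest failure to close. The average motion under each $\sigma_i$ is within $O(\Delta)$ of that of some ellipse, so paths of length $M$ imitate that ellipse up to an error $O(M\Delta)$. Repeating the hexagons produces displacements of every size up to $M\Delta$, which is exactly what is needed to correct this error. The full proof is in Appendix D.

## 7 Related Work

Gardner and McMullen [6] showed that uniqueness fails exactly when the directions are among the edge directions of an affinely regular polygon. In particular, four directions with transcendental cross ratio determine every planar convex body. The use of the first harmonic in Appendix C is a quantitative counterpart of their midpoint-polygon argument.

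Longinetti [9] and Dulio, Longinetti, Peri and Venturi [3] bounded $|K\triangle L|$ for arbitrary designs, including those for which uniqueness fails. Gardner and Kiderlen [5] gave a consistent reconstruction algorithm for noisy X-rays. Stability for general measures with restricted projections is studied in [13].

Chord involutions go back at least to John's work on the wave equation [8], and the closing hexagon is a case of Pascal's theorem. Using commutators to reach finer scales is the idea of the Solovay–Kitaev algorithm [2]. Commutators of near-identity diffeomorphisms were studied by Ghys [7].

## 8 Discussion

**Consequences.** Given X-rays with uniform error $\varepsilon$ in a generic design, any body of $\mathcal K_R$ that fits the data is a reconstruction with the optimal worst-case exponent. Reaching exponent $1-\kappa$ takes $\Theta(1/\kappa)$ directions, even with the best design.

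Widths behave differently. For large $m$, the disc and the intersection of $RB$ with its $m$ supporting strips have equal measured widths, yet differ by an area $\gtrsim m^{-2}$. So within the planar model of [12], item-level data remove an error floor that aggregate scores cannot. We make no empirical claim about benchmarks.

**Limitations.** The threshold $100$ is not optimised, and smaller $m$ remains open. The exponent of the best design is located only between $\alpha_m$ and $(2m-2)/(2m-1)$. The error is measured in area; the resulting Hausdorff bound $C\Omega_U(\varepsilon)^{1/2}$ is not claimed to be sharp.

## Appendix A. Proposition 2 proof: non-resonance

Choose $U$ uniformly at random. For fixed $A$, the angles $\varphi_i^A$ are independent with densities $O(H(A))$.

**Part (a).** Fix $k$ and put $\eta=ck^{-\omega}$. The maximum depends only on the shape parameters and is $O(k)$-Lipschitz in them. So it suffices to test a net of $O((k/\eta)^2)$ maps, with $2\eta$ in place of $\eta$. Each fails with probability $O(\eta^{m-1})$. The total failure probability is $O(\sum_kk^2\eta^{m-3})=O(c^{m-3})$. Let $c\to0$.

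**Part (b).** Nazarov's Turán lemma [10] states that a trigonometric polynomial $P$ with $\ell$ exponential terms and coefficients $c_j$ satisfies
$$\textstyle\sum_j|c_j|\le(C/|E|)^{\ell-1}\sup_E|P|$$
for every measurable $E\subset\mathbb T$. Normalise $|p|+|q|=1$. Our polynomial has at most four terms, so it has modulus at most $\eta$ only on a set of measure $O(\eta^{1/3})$.

Orthogonal maps can be absorbed into $(p,q)$. For $H(A)\le H$, a net of $O(H^C(k/\eta)^2\eta^{-3})$ triples $(A,p,q)$ therefore suffices. The probability that the maximum falls below $\eta$ is
$$\lesssim H^{m+C}k^2\eta^{(m-10)/3-5}\le H^{m+C}k^2\eta^{25}.$$
Take $\eta=cH^{-C'}k^{-1/8}$ with $C'$ large, sum over $k$ and dyadic $H$, and let $c\to0$.

**Part (c).** Consider the vectors $q$ in the statement, without the condition on free indices. The configurations satisfying three linearly independent relations $q\cdot a=0$ form a rotation-invariant set of dimension $m-3$. Its images under the two shape parameters form a null set.

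So for almost every $U$ and every $A$, the relations satisfied by $a^A$ lie in the span of at most two of them. They therefore involve at most ten indices. Declare the others free. Continuity and compactness give a uniform $d$. ∎

## Appendix B. Proposition 3 proof: resonance

Put $\eta=N^{-\omega}\ge N^{-1/30}$. Choose $\psi\ge0$ on $\mathbb T$ with mean $1$, support in $[-\eta,\eta]$, and $|\hat\psi(s)|\lesssim(1+\eta|s|)^{-10}$. Let $k$ be a uniformly random prime in $[N,2N]$. Independently, let $\gamma$ be the Möbius map
$$e^{\mathrm i\gamma(a)}=e^{\mathrm iy}\frac{e^{\mathrm ia}-\zeta}{1-\bar\zeta e^{\mathrm ia}},$$
with $y$ uniform on $\mathbb T$ and $\zeta$ uniform in a small disc about $0$, depending on $H$. Define
$$Z(U)=\mathbb E_{k,\gamma}\prod_i\psi(k\gamma(a_i)).$$
It suffices to show $\Pr_U(Z=0)\lesssim N^{-c}$ and apply Borel–Cantelli.

Let $W=(\gamma^{-1})'$, a uniformly smooth function of mean $1$. Integrals below are normalised. Since $\int\psi(kx)W(x)\,dx=1+O(\eta)$, we have $\mathbb E_UZ=1+O(\eta)$. For an independent copy $(k',\tilde\gamma)$ with parameters $\tilde y,\tilde\zeta$, put $\kappa=\tilde\gamma\circ\gamma^{-1}$. Then
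$$\mathbb E_UZ^2=\mathbb E\,I^m,\qquad I=\int\psi(kx)\,\psi(k'\kappa(x))\,W(x)\,dx.$$

**Step 1: oscillatory integrals.** Put $D=N|\zeta-\tilde\zeta|$ and
$$J(s,t)=\int e^{\mathrm i(skx-tk'\kappa(x))}W(x)\,dx.$$
The derivative $\kappa'$ is a Poisson kernel. It equals $1+2\tau\cos(x-x_0)+O(\tau^2)$ in $C^3$, where $\tau\asymp D/N$. So $\mathbb T$ splits into boundedly many arcs, on each of which $|\kappa''|$ or $|\kappa'''|$ is $\gtrsim\tau$.

Van der Corput's lemma gives $|J|\lesssim(1+|t|D)^{-1/3}$. Integration by parts against $e^{\mathrm i(sk-tk')x}$ gives $|J|\lesssim(1+|t|D)/|sk-tk'|$. Together,
$$|J(s,t)|\lesssim(1+|t|D+|sk-tk'|)^{-1/4}.$$

Expand both copies of $\psi$. The terms with $|sk-tk'|\ge N/2$ contribute $O(\eta^{-2}N^{-1/4})=O(\eta)$, and at most one $s$ remains for each $t$. With $Y_t=\operatorname{dist}(tk',k\mathbb Z)$, this yields
$$|I-1|\lesssim\eta+\sum_{1\le t\le\eta^{-2}}(1+\eta t)^{-10}(1+tD+Y_t)^{-1/4}.$$

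**Step 2: three cases.**

1. If $D\ge\eta^{-5}$, or if all these $Y_t$ are at least $\eta^{-5}$, then $I=1+O(\eta^{1/4})$.

2. Suppose case 1 fails and $k\ne k'$. The $Y_t$ are distinct positive integers, because $k$ is prime and $2\eta^{-2}<k$. Hence $I\lesssim\eta^{-3/4}$. For each $k$, only $O(\eta^{-7})$ values of $k'$ have some $Y_t<\eta^{-5}$. Also $\Pr(D<\eta^{-5})\lesssim\eta^{-10}N^{-2}$. The contribution to $\mathbb E\,I^m$ is
$$\lesssim N^{-3}\eta^{-17-3m/4}\log N\le N^{-3}\eta^{3-m}\log N.$$

3. Suppose case 1 fails and $k=k'$. Then $I\lesssim1+\eta^{-1}(1+D/\eta)^{-1/4}$, while the average of $I$ over $\tilde y$ is $O(1)$. The contribution is
$$\lesssim\frac{\log N}{N^3}\int_0^{\eta^{-5}}\Big(1+\eta^{1-m}(1+D/\eta)^{-(m-1)/4}\Big)D\,dD\lesssim N^{-3}\eta^{3-m}\log N.$$

Thus $\operatorname{Var}Z\lesssim\eta^{1/4}+N^{\omega(m-3)-3}\log N\lesssim N^{-c}$, and Chebyshev's inequality finishes the proof. ∎

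## Appendix C. Proposition 4 proof: reduction to ellipses

Put $\eta=\varepsilon/v+v^{1/2}$ and $T=\log(1/v)$. We may assume that $T^C\eta$ is small, since otherwise the claim is trivial. Radial functions in $\mathcal K_R$ are uniformly Lipschitz, so $\|\rho_K-\rho_L\|_\infty\lesssim v^{1/2}\le\eta$. Let $\mu$ be the uniform probability measure on $K\triangle L$.

**Step 1: $\mu$ is not concentrated near a line.** We show that every line $\ell$ satisfies
$$\mu\{x:\operatorname{dist}(x,\ell)\ge c\}\ge c/T.\tag{1}$$

Consider a measuring line for $X_i$ on which neither of the two chords contains the other. On it, $K\setminus L$ and $L\setminus K$ are intervals whose lengths differ by at most $\varepsilon$. Match the shorter with part of the longer by a translation. Align their left ends or their right ends, whichever gives the larger shift. This shift is at least the longer of the two chord lengths. On all other measuring lines, $K\triangle L$ has length at most $\varepsilon$. We obtain a $\mu$-preserving involution $\tau_i$, defined off a set of measure $O(\eta)$, which exchanges points of $K\setminus L$ and $L\setminus K$.

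Choose two measuring directions, say $1$ and $2$, at angle at least $c$ from $\ell$. Take the smallest parallelogram containing $K\cup L$ with sides in these directions. By concavity of the X-rays, $\tau_i$ moves a point by at least $c$ times its distance to the nearer side parallel to the move. So outside small fixed neighbourhoods of the four corners, one of the two moves has length at least $c$.

Near a corner, use coordinates $x,y\ge0$ along the sides. The two moves from a point $P$ cannot both point towards the corner. Otherwise $P$ would lie in the triangle with vertices $\tau_1P$, $\tau_2P$ and the centre of $B$, and all three belong to the body that does not contain $P$.

Hence one of the two alternating sequences of moves travels outwards for as long as it stays near the corner. Every two moves multiply $x+y$ by at least $1+c$. The points with $x+y\le cv^{1/2}$ at some corner have total measure at most $1/4$.

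So, outside a set of measure $1/4+O(T\eta)$, one of $O(T)$ alternating compositions takes $P$ to a point that has a move of length at least $c$. One end of that move is at distance at least $c'$ from $\ell$. These compositions preserve $\mu$, and (1) follows.

**Step 2: approximate reflections.** Project $\mu$ radially onto $\partial K$. Let $z:\mathbb T\to\partial K$ be a monotone parametrisation, possibly with jumps, that carries uniform measure to this projection. Its variation is $O(1)$. Put $F_i=\langle z,n(\varphi_i)\rangle$. We claim that for some $\tilde a_i$,
$$\|F_i(\tilde a_i-\cdot)-F_i\|_{L^1}\lesssim\eta.\tag{2}$$

Call $\langle x,n(\varphi_i)\rangle$ the height of $x$. The rays from the origin through a highest and a lowest point of $K$ split the plane into two sides. Except at heights within $C\eta$ of the extremes, a measuring line through $K$ meets these rays inside $K\cap L$. On such a line, the parts of $K\triangle L$ on the two sides have lengths differing by at most $\varepsilon$. Radial projection preserves sides and changes heights by $O(\eta)$.

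Let $t(s)$ be the midpoint of the arc $\{F_i\ge s\}$, and let $W(s)=\mu\{|\text{height}-s|\le C\eta\}$. For $s,s'$ away from the extremes, the preceding paragraph gives
$$|t(s)-t(s')|\lesssim\eta+W(s)+W(s').$$
Since $\int W\lesssim\eta$, we can choose $s'$ with $W(s')\lesssim\eta$. Put $\tilde a_i=2t(s')$ and integrate over $s$ to obtain (2).

**Step 3: the first harmonic.** Write $z(t)=z_0+An(t)+\text{higher harmonics}$. For a unit vector $\nu$, the superlevel sets $I_s$ of $\langle z,\nu\rangle$ are nested arcs. Choose a half-circle nested with all of them, with centre $t_0$. Then
$$\int_{I_s}\cos(t-t_0)\,dt\gtrsim\min(|I_s|,2\pi-|I_s|)^2.$$
Apply (1) at the median level and integrate over $s$. This gives $|A^\top\nu|\gtrsim T^{-2}$. Hence $\|A^{-1}\|$ and $H(A)$ are $O(T^2)$.

**Step 4: the higher harmonics.** Put $\tilde z=A^{-1}(z-z_0)$. The first harmonic in (2) gives $\|\tilde a_i-a_i^A\|\lesssim T^2\eta$. By bounded variation,
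$$\big\|\langle\tilde z(a_i^A-\cdot)-\tilde z,\ n(\varphi_i^A)\rangle\big\|_{L^1}\lesssim T^4\eta.$$

In complex notation, write the $k$-th harmonic of $\tilde z$ as $qe^{\mathrm ikt}+\bar pe^{-\mathrm ikt}$. The coefficient of $\sin k(t-\varphi)$ in $\langle\tilde z,n(\varphi)\rangle$ is
$$-\operatorname{Im}\big(pe^{\mathrm i(k+1)\varphi}+qe^{\mathrm i(k-1)\varphi}\big).$$
For $k\ge2$, Proposition 2(b) and bounded variation give $|p|+|q|\lesssim T^C\min(k\eta,1/k)$. Therefore $\|\tilde z-n\|_{L^2}^2\lesssim T^C\eta^{1/2}$.

It follows that every point of the unit circle is within some $\kappa\lesssim T^C\eta^{1/6}$ of the boundary of $K'=A^{-1}(K-z_0)$. By convexity, $(1-\kappa)B\subset K'$. If $(1+s)n(\theta)\in K'$ with $s>0$, then $K'$ contains the disc of radius $(1-\kappa)s/(1+s)$ about $n(\theta)$. This forces $s\lesssim\kappa$. Thus $\beta(K)\lesssim\kappa$. ∎

## Appendix D. Theorem 5 proof: dense chord paths

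Write $\rho_K=1+b$ and $\lambda=\beta^{1/2}$. Here $o(1)$ refers to $h_0\to0$. Convexity makes $b$ an $O(\lambda)$-Lipschitz function.

The map $\sigma_i$ preserves $(1+b(\theta))\cos(\theta-\varphi_i)$. So where $\|2\theta-a_i\|\ge d/4$, we have $\sigma_i'=-1+O(\lambda)$ almost everywhere, and
$$\sigma_i=r_i+e_i+O(\beta^{3/2}),\qquad e_i(\theta)=\big(b(\theta)-b(r_i\theta)\big)\cot(\theta-\varphi_i).$$
There $e_i$ is $O(\beta)$, is $O(\lambda)$-Lipschitz, and satisfies $e_i\circ r_i=e_i$.

For a word of length $p$, put $E_w(\theta)=\sum_k(-1)^{p-k}e_{i_k}(\theta_{k-1})$. If $p\le\beta^{-1/10}$, then on arcs where the margin is at least $d/2$, induction on $p$ gives
$$\sigma_w-r_w=E_w+O(p^2\beta^{3/2})=O(p\beta),\qquad\operatorname{Lip}(\sigma_w-r_w)\lesssim p\lambda.\tag{3}$$
The *displacement* of an even word at $\theta$ is $\sigma_w\theta-\theta$, and its *size* is the absolute value.

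**Step 1: loops of every size.** Call three distinct indices *good* if at least two are free. For a good triple, the *hexagon* $w=ijlijl$ has $r_w=\mathrm{id}$. Its six steps have margin zero when $2\theta-(a_i-a_j+a_l)$ takes the six values
$$\pm(a_i-a_j),\qquad\pm(a_j-a_l),\qquad\pm(a_i-a_l),$$
one value for each step. By Proposition 2(c), these values are at least $10d$ from each other and from $0$.

A *detour for $i$* is a word $D=jlijl$ with $\{i,j,l\}$ good. It satisfies $r_D=r_i$, and $Di$ is a hexagon. So $D$ has margin at least $7d$ wherever $\|2\theta-a_i\|\le3d$.

A *loop* is either of the following:

- a hexagon, at a point where its margin is at least $d$;
- a product $DD'$ of two detours for $i$, at a point with $\|2\theta-a_i\|\le3d$.

Let $\Delta\lesssim\beta$ be the largest size of a loop.

*Claim. For each $0<y\le\Delta$, some loop has size in $[y/4,y]$.*

Suppose not, and call a loop *small* if its size is below $y/4$. Every loop of size at most $y$ is then small. By continuity, smallness is constant along each arc on which a given word is a loop.

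The map $\sigma_D$ has a fixed point within $O(\beta)$ of each solution of $2\theta=a_i$. So all loops $DD$ are small. Likewise, each hexagon $ijlijl$ is small on an arc containing a fixed point of $\sigma_{ijl}$.

We next carry smallness across a gap between two consecutive arcs of a hexagon. Rotating the word cyclically conjugates it and changes sizes by a factor $1+o(1)$. So we may assume that the word is $Di$ and that the gap comes from its last step. Let $\|2\theta-a_i\|=2d$, with $Di$ small at $\theta$. The point $\theta'=\sigma_i\theta$ lies across the gap. Since $\sigma_D\theta$ is within $(1+o(1))y/4$ of $\theta'$ and $DD$ is small,
$$\|\sigma_D\theta'-\theta\|\le(2+o(1))\,y/4.$$
Hence $Di$ is small at $\theta'$. It follows that all hexagon loops are small.

Finally, at a point with $\|2\theta-a_i\|=2d$, comparing both detours with $\sigma_i$ shows that $DD'$ is small. So every loop is small. This contradicts $y\le\Delta$ and proves the claim.

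**Step 2: avoiding tangent chords.** Put $\Delta'=\Delta+\beta^{3/2}$. By (3), $E_w=O(\Delta')$ on loops.

Fix a detour $D_i$ for each $i$, and call $\{\theta:\|2\theta-a_i\|<2d\}$ the *zone* of $i$. A step $i$ taken in its zone is to be replaced by $D_i$ if $2\theta-a_i\in[0,2d)$, and by the reversal of $D_i$ otherwise. Define $\tilde e_i$ as $E$ of the replacement word inside the zone, and as $e_i$ outside it.

Then $\tilde e_i=O(\beta)$ and $\tilde e_i\circ r_i=\tilde e_i$. The function $\tilde e_i$ is continuous except for four jumps. Each jump is $\pm E$ of a hexagon loop, and so is $O(\Delta')$.

Define $\tilde E_w$ like $E_w$, using the $\tilde e_i$. It equals $E$ of the word obtained by making all the replacements, and that word has margin at least $2d$. At most one step of a hexagon lies in a zone. After rotation, replacing that step gives a loop $DD'$. Hence for every good triple and every $\theta$,
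$$\tilde E_{ijl}(r_{ijl}\theta)-\tilde E_{ijl}(\theta)=\tilde E_{lji}(\theta)-\tilde E_{ijl}(\theta)=O(\Delta').\tag{4}$$

We now show that for all $i$ and $\theta$,
$$f_i(\theta):=\big(b(\theta)-b(r_i\theta)\big)\cos(\theta-\varphi_i)-\tilde e_i(\theta)\sin(\theta-\varphi_i)=O(\Delta').\tag{5}$$
Outside the zone, $f_i=0$. For $\theta$ in the zone, let $S$ consist of $i$ and four other free indices. Form the graph that joins each two-element set $V\subset S$ to the sets $W=V\cup\{j\}$, $j\in S\setminus V$, and label that edge $j$. Put
$$\theta_V=\theta^*-\sum_{l\in V}a_l,\qquad\theta_W=\sum_{l\in W}a_l-\theta^*,$$
so that $\theta_W=r_j\theta_V$. Choose $\theta^*$ so that one edge labelled $i$ has $\theta_V=\theta$. The thirty vectors $2\cdot\mathbf 1_V+\mathbf 1_{\{j\}}$ are distinct and have equal sums. By Proposition 2(c), the other twenty-nine edges therefore lie outside their zones.

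In a closed walk, each label occurs equally often in odd and even positions. Its word can thus be reduced to the empty word by exchanging letters two places apart and cancelling equal neighbours. By (4), each operation changes $\tilde E$ by $O(\Delta')$. Integrating along a spanning tree, we obtain numbers $t_V,t_W$ such that on every edge
$$t_V+t_W=\tilde e_j(\theta_V)+O(\Delta').$$
At every vertex put $z_V=b(\theta_V)n(\theta_V)+t_Vn'(\theta_V)$. On each edge,
$$\langle z_V-z_W,n(\varphi_j)\rangle=f_j(\theta_V)+O(\Delta').$$

Write $[pq]=\det(n(\varphi_p),n(\varphi_q))$. If $V=\{p,q\}$ and $S\setminus W=\{p',q'\}$, give the edge the weight $\operatorname{sgn}(j,p,q,p',q')\,[pq][p'q']$. The identity
$$[pq]\,n(\varphi_j)+[qj]\,n(\varphi_p)+[jp]\,n(\varphi_q)=0$$
shows that the weighted normals cancel at every vertex. So the weighted sum of the inner products $\langle z_V-z_W,n(\varphi_j)\rangle$ vanishes. All weights have modulus $\asymp1$, and only one term $f_j(\theta_V)$ can be nonzero. This proves (5).

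**Step 3: two Fourier consequences.** Expand
$$\tilde e_i=c_i(0)+2\sum_{k\ge1}c_i(k)\cos k(\theta-\varphi_i),\qquad b=\sum_{k\ge0}\operatorname{Re}(b_ke^{\mathrm ik\theta}),$$
with $b_0$ real. In the variable $t=\theta-(\varphi_i-\varphi_j+\varphi_l)$, equation (4) bounds the odd part of $\tilde E_{ijl}$. Its coefficient of $\sin kt$ is $-2$ times
$$c_i(k)\sin k(\varphi_l-\varphi_j)+c_j(k)\sin k(\varphi_i-\varphi_l)+c_l(k)\sin k(\varphi_j-\varphi_i).$$
Let $\xi_k$ be the largest modulus of this expression over good triples. Parseval's identity gives $\sum_k\xi_k^2\lesssim\Delta'^2$.

For each $k\ge1$, Proposition 2(b) with $p=0$ supplies free indices $j,l$ with $|\sin k(\varphi_l-\varphi_j)|\gtrsim k^{-1/8}$. Choose $x_k\in\mathbb C$ so that the following is exact for $i=j,l$. Then for all $i$,
$$c_i(k)=\operatorname{Re}(x_ke^{\mathrm ik\varphi_i})+O(k^{1/8}\xi_k).\tag{6}$$

Put $B_i(k)=\operatorname{Im}(b_ke^{\mathrm ik\varphi_i})$. The coefficient of $\sin k(\theta-\varphi_i)$ in $-f_i$ is
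$$B_i(k-1)+B_i(k+1)+c_i(k-1)-c_i(k+1).\tag{7}$$
By (5), these coefficients have $\ell^2$ norm $O(\Delta')$.

*The mean motion is nearly that of an ellipse.* Taking $k=1$ in (7) and $k=2$ in (6) gives $c_i(0)=\operatorname{Re}(ye^{\mathrm ia_i})+O(\Delta')$ for some $y\in\mathbb C$ with $|y|\lesssim\beta$. The vector field $\operatorname{Re}(ye^{\mathrm ia})$ generates Möbius maps. So for some $A=I+O(\beta)$,
$$a_i+c_i(0)=a_i^A+O(\Delta')\qquad(1\le i\le m).\tag{8}$$

*The loops detect the distance from the ellipses.* For $k\ge2$, (6) turns (7) into
$$\operatorname{Im}\Big((b_{k+1}-\mathrm ix_{k+1})e^{\mathrm i(k+1)\varphi_i}+(b_{k-1}+\mathrm ix_{k-1})e^{\mathrm i(k-1)\varphi_i}\Big)+O\big(k^{1/8}(\xi_{k-1}+\xi_{k+1})\big).$$
Proposition 2(b) now bounds both $b_k\pm\mathrm ix_k$ for $k\ge3$, and gives
$$\sum_{3\le k\le N}|b_k|^2\lesssim N^{1/2}\Delta'^2.$$
The $N$-th Fourier partial sum $S_Nb$ is uniformly within $O(\lambda N^{-1}\log N)$ of the Lipschitz function $b$. Hence
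$$\|b-S_2b\|_\infty\lesssim N^{3/4}\Delta'+\lambda N^{-1}\log N.$$

Write $S_2b=\langle n,Qn+x_0\rangle$ with $Q,x_0=O(\beta)$. The map $x\mapsto x-Qx-x_0$ takes $K$ to a body whose radial function is within $\|b-S_2b\|_\infty+O(\beta^2)$ of $1$. Since $K$ is in normal position, $\|b-S_2b\|_\infty\ge\beta/2$. Taking $N=\lceil\beta^{-0.51}\rceil$ gives $\Delta'\gtrsim\beta^{1.3825}$. For small $\beta$ we conclude that
$$\Delta\ge\beta^{7/5}.\tag{9}$$
This also holds trivially if $\beta=0$.

**Step 4: density down to $h+M\Delta$.** Say that $(h',M')$ is *attained* if every point can be carried to within $h'$ of every other by an even word of length at most $M'$. Our words start with margin at least $d$. They go through boundedly many rounds of construction, each of which loses $o(1)$ in margin by (3). So all margins stay above $d/2$.

We use the following *transplanting rule*. Suppose $(h',M')$ is attained, and an even word $w$ of length $O(M')$ has displacement $y=O(h')$ at some point. From any $\theta$, travel to within $h'$ of that point by an even word $u$, apply $w$, and return by the reversal of $u$. By the Lipschitz bound in (3), this word of length $O(M')$ has displacement $y+O(M'\lambda h')$ at $\theta$.

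We also use the following case of the transference theorem [1, Chapter V, Theorem XVII]. If $x\in\mathbb T^{m-1}$ satisfies $\max_i\|kx_i\|\ge ck^{-\omega}$ for all $k\ge1$, then the points $q\cdot x$, with integers $|q_i|\le M$, are $O(M^{-1/\omega})$-dense in $\mathbb T$.

Put $h_1=\max(h,\beta^{7/5})$ and $M=h_1^{-\omega}$. Since $\omega\le1/30$, we have $M\le\beta^{-0.047}$ and $M^2\beta^{3/2}\le h_1$.

Every rotation $q\cdot a$ with $\sum q_i=0$ and $|q|\lesssim M$ equals $r_w$ for an even word $w$ of length $O(M)$. Make the replacements of Step 2. Proposition 2(a), transference and (3) show that $(C(h_1+M\beta),CM)$ is attained.

For such a word, $\tilde E_w$ has mean $\sum_iq_ic_i(0)$, and its jumps total $O(M\Delta')$. So it is within $O(M\Delta')$ of its mean at some point. By (3) and (8), the replaced word has, at that point, displacement
$$q\cdot a^A+O(M\Delta+M^2\beta^{3/2}).$$
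The numbers $q\cdot a^A$ are $O(h_1)$-dense, again by transference. Thus any prescribed $y=O(h_1+M\beta)$ occurs somewhere as a displacement, up to an error $O(h_1+M\Delta)$.

Transplant this displacement to correct the endpoint of the first path. The additional error is $O(M\lambda(h_1+M\beta))=O(h_1)$. By (9), $h_1\le h+\Delta$. Hence
$$\big(C(h+M\Delta),\,CM\big)\ \text{is attained}.$$
If $M\Delta\le h$, the theorem is proved.

**Step 5: finer scales.** Otherwise, start from the attained pair $(CM\Delta,CM)$. Given $0<y\lesssim M\Delta$, put $p=\lceil y/\Delta\rceil\lesssim M$. By Step 1, some loop has size in $[y/(4p),y/p]$. By (3), its $p$-th power has size in $[y/5,6y/5]$. Reversing the path provides the other sign.

Suppose $(h',M')$ is attained, with $h'\lesssim M\Delta$ and $M'\ge M$. Move to within $h'$ of the target. If the remaining error has size $y$, transplant a power as above with the correct sign. The error drops to at most $4y/5+O(M'\lambda h')$. After $O(\log(1/h))$ such corrections, we see that
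$$\big(\max(h,CM'\lambda h'),\ CM'\log(1/h)\big)\ \text{is attained}.$$

Since $\log(1/h)\le\Lambda\log(1/\beta)$, any bounded number of these rounds keeps the length below $\beta^{-1/20}$. So each round either gains a factor $\beta^{2/5}$ or reaches $h$. As $h\ge\beta^\Lambda$, at most $\lceil3\Lambda\rceil$ rounds are needed. The final length is at most $M\log^C(1/h)$. ∎

## Appendix E. Theorem 1 proof: the stability exponent

Almost every $U$ has four directions with transcendental cross ratio, and so determines every convex body [6]. X-rays depend continuously in $L^1$ on the body, and $\mathcal K_R$ is compact. Hence $\Omega_U(\varepsilon)\to0$. In the upper bounds we may therefore assume that $v=|K\triangle L|>0$ is small.

**Part (a), upper bound.** Fix $3/(m-3)<\omega<\omega'\le1/30$. We show that $\varepsilon\le v^{1+\omega'/2}$ is impossible for small $v$. This gives $\Omega_U(\varepsilon)\lesssim\varepsilon^{2/(2+\omega')}$, and we then let $\omega'$ decrease to $3/(m-3)$ along a sequence.

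Suppose that $\varepsilon\le v^{1+\omega'/2}$. Proposition 4 gives $\beta=\beta(K)\le v^c$. Put $K$ in normal position and apply the same map to $L$. Set $g=\rho_L-\rho_K$ and $\delta=\|g\|_\infty$, so that $v\lesssim\delta\lesssim v^{1/2}$. Both radial functions are $O(\lambda')$-Lipschitz, where $\lambda'=(\beta+\delta)^{1/2}$.

Consider the chord of $K$ from $\theta$ to $\sigma_i\theta$, where $\|2\theta-a_i\|\ge d/4$. Near either end, the outward derivative of $|x|-\rho_L(\arg x)$ along the line is $|\sin(\theta-\varphi_i)|+O(\lambda')$. So on this line,
$$X_iL-X_iK=\frac{g(\theta)+g(\sigma_i\theta)}{|\sin(\theta-\varphi_i)|}+O(\lambda'\delta).$$
Consequently,
$$|g(\sigma_i\theta)+g(\theta)|\lesssim\varepsilon+\lambda'\delta.\tag{10}$$

Apply Theorem 5 with $h=\delta^{1/2}/\log(1/\delta)$. This is allowed because $h\ge v\ge\beta^{1/c}$. Let $M_*$ be the resulting bound on word length. Then $M_*\le\delta^{-\omega/2}\log^C(1/\delta)$ and $M_*\le\beta^{-1/10}$. Since $\varepsilon\lesssim\delta^{1+\omega'/2}$,
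$$M_*(\varepsilon+\lambda'\delta)=o(\delta).$$

Take a point where $|g|=\delta$, and its image under one step of margin at least $d$. By (10), the values of $g$ at these two points are $\delta+o(\delta)$ and $-\delta+o(\delta)$. Theorem 5 and (10) carry both values to within $Ch$ of every point, with error $o(\delta)$. So $g$ alternates between values at least $\delta/2$ and values at most $-\delta/2$, at spacing $O(h)$. The total variation of $g'$ is therefore
$$\gtrsim\delta/h^2=\log^2(1/\delta).$$

On the other hand, $1/\rho_K$ is a support function, so $(1/\rho_K)''+1/\rho_K$ is a positive measure of bounded mass. Hence $\rho_K'$ has total variation $O(1)$, and so does $\rho_L'$. This is a contradiction for small $\delta$.

**Part (c).** If $\beta(K)\ge\beta_0$ and $v$ is small, Proposition 4 gives $\varepsilon/v\ge c_{\beta_0}\log^{-C}(1/v)$. Either $v\le\varepsilon$ or $\log(1/v)\le\log(1/\varepsilon)$, and the claim follows in both cases.

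**Lower bounds in (a) and (b).** Suppose that, in linear coordinates close to orthogonal ones, $\max_i\|ka_i\|\le\eta$ for some $1\le k\le2N$ and some small $\eta$. Choose a smooth function $\chi$ with $\|\chi\|_{C^2}\lesssim\eta$ that is constant on a fixed neighbourhood of each point $\varphi_i$ and $\varphi_i+\pi$, and satisfies $k\theta+\chi(\theta)\in\pi\mathbb Z$ at these points. Define
$$\rho_{K_\pm}(\theta)=1\pm cN^{-2}\sin\big(k\theta+\chi(\theta)\big).$$
For small $c$, these are $C^\infty$ convex bodies with curvature close to $1$, and $|K_+\triangle K_-|\asymp N^{-2}$.

Reflection in the axis spanned by $n(\varphi_i)$ preserves the $i$-th X-ray. It takes $K_+$ to a body whose radial function is within $O(\eta N^{-2})$ of $\rho_{K_-}$, and equal to it near $\pm n(\varphi_i)$. So the nearly tangent chords agree exactly. All other chords are uniformly transversal and differ by $O(\eta N^{-2})$. Returning to the original coordinates gives bodies in $\mathcal K_R$ with curvature in $[\frac12,2]$, and
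$$\Omega_U(C\eta N^{-2})\gtrsim N^{-2}.$$

For (a), Proposition 3 supplies $\eta=N^{-\omega}$ for every large dyadic $N$ and any fixed $\omega<3/(m-3)$. Since $\Omega_U$ is monotone, $\Omega_U(\varepsilon)\gtrsim\varepsilon^{2/(2+\omega)}$ for all small $\varepsilon$. Let $\omega$ increase to $3/(m-3)$ along a sequence.

For (b), rotate so that $a_1=0$. For every design and every $N$, Dirichlet's simultaneous approximation theorem supplies $k\le N$ with $\eta\lesssim N^{-1/(m-1)}$. This gives the exponent $(2m-2)/(2m-1)$. ∎
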